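# The Second-Order Term in the Approximability of Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum coverage* problem one chooses $k$ sets so as to cover as much as possible of an $m$-element base set. The approximation threshold is known to tend to $1-1/e$. We study how fast it does so. In particular,

(a) we give a randomized polynomial-time algorithm with expected ratio $1-1/e+\Omega(m^{-1/3}/\ln m)$, whereas the greedy algorithm can be held to $1-1/e+O(m^{-1/2})$;

(b) we show that the worst ratio between the integral optimum and the optimum of the standard LP relaxation is $1-1/e+m^{-1/3+o(1)}$;

(c) we prove that, for every $\varepsilon>0$, no polynomial-time algorithm achieves $1-1/e+m^{-1/3+\varepsilon}$ or $1-1/e+k^{-1+\varepsilon}$, unless 3-SAT with $N$ clauses can be solved in randomized time $2^{O(N^{1-\delta})}$ for some $\delta>0$.

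**Keywords:** Approximation Algorithms, Partial Cover, Randomized Rounding, Hardness of Approximation.

# 1 Introduction

Slavík ([18], [19]) showed that the classical analysis of the greedy algorithm for *minimum set cover* misses a lower-order term. On a base set of size $m$ the true ratio is $\ln m-\ln\ln m+\Theta(1)$. His argument combines two facts. If $k$ sets cover everything, a greedy step covers at least a $1/k$ fraction of what remains, and the number of elements it covers is an integer. He also found that the resulting guarantee is better than the one then known for randomized rounding.

It is natural to ask whether such a term belongs to the greedy algorithm or to the problem. For complete covers, the hardness results of [8] and [10] do not determine its coefficient. We answer the question for partial covers with a fixed budget, that is, for *maximum coverage*.

Here the greedy algorithm ([15]) and LP rounding (see [2]) both achieve the ratio

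$$1-\Big(1-\frac1k\Big)^k=1-\frac1e+\Theta\Big(\frac1k\Big). \tag{1}$$

In the construction of [18, Example 1], the base set is a union of $k$ sets, and the greedy algorithm can be made to cover exactly $\lceil u/k\rceil$ of the $u$ remaining elements at every step. After $k$ steps, at least $m(1-1/k)^k-k$ elements are left. Taking $k=\lceil\sqrt m\rceil$ shows that the ratio of the greedy algorithm is at most

$$1-\frac1e+O(m^{-1/2}). \tag{2}$$

Feige [8] proved that a constant improvement over $1-1/e$ is NP-hard. Under the Gap Exponential Time Hypothesis, no such improvement is possible even for fixed-parameter algorithms ([6], [14]). Better constants are known for large budgets [9] and for some geometric set systems [5]. These results do not identify the second-order term for general instances, in terms of either $m$ or $k$.

### Our Results

In Section 2 we round the LP relaxation with expected ratio

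$$1-\frac1e+\Omega\Big(\frac1{m^{1/3}\ln m}\Big). \tag{3}$$

The guarantee holds for each element separately, so the elements may have arbitrary nonnegative weights. By (2), rounding gains polynomially more than the greedy algorithm does. A random instance shows that no rounding of this LP improves on the last term of (3) by more than a factor $O(\ln^{4/3}m)$.

Section 3 contains the main result. We reduce 3-SAT with $N$ clauses, in randomized time $2^{O(N^{1-\delta})}$, to instances with $m=k^3$ in which $k$ sets cover either everything or at most the fraction

$$1-\frac1e+k^{-1+\varepsilon}. \tag{4}$$

Here $\varepsilon>0$ is arbitrary and $\delta=\delta(\varepsilon)>0$. The reduction is unconditional. To turn it into a lower bound we use the following assumption.

**Hypothesis H** *There is no $\delta>0$ for which satisfiability of 3-CNF formulas with $N$ clauses can be decided with bounded error in time $2^{O(N^{1-\delta})}$.*

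Hypothesis H follows from the randomized Exponential Time Hypothesis, but asks for less: an algorithm with running time $2^{N/\log N}$, for example, would not contradict it. We stress the difference because a refutation of the Exponential Time Hypothesis has been announced (see [13]).

Under Hypothesis H, (3) and (4) show that the polynomial-time approximation threshold is

$$1-\frac1e+m^{-1/3+o(1)}.$$

In terms of the budget, (1) and (4) show that it is $1-1/e+k^{-1+o(1)}$. Thus the greedy algorithm has the right exponent in $k$ and the wrong one in $m$.

Several ideas come from earlier work. Fixing two groups of random signs and choosing a third group in response is due to Khot and Naor [12] and Barak et al. [3]. We add a spectral correction, which lets the idea work on arbitrary set systems. Reductions with subexponentially many labels follow [1], sampling the elements follows Trevisan [20], and our encoding uses the zero test of [4]. The study of agreement through transitivity and short walks goes back to Raz and Safra [17] and to Dinur and Manurangsi [7]. The entropy increments we use for it are classical [11]. The main new device is a random search tree that replaces Feige's partition systems.

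## Preliminaries

**Definition 1** *Let $\mathbf S$ be a family of subsets of a base set $U$, where $|U|=m$, and let $k\le|\mathbf S|$ be a positive integer. A fractional solution is a vector $x\ge0$ indexed by $\mathbf S$ with $\sum_Sx_S=k$. The load of $y\in U$ is $x(y)=\sum_{S\ni y}x_S$, and the value of $x$ is $\sum_y\min(1,x(y))$.*

Maximum Coverage
**Instance:** Base set $U$, family $\mathbf S$, budget $k$.
**Question:** How many elements can be covered by at most $k$ members of $\mathbf S$?

The LP relaxation maximizes the value of $x$. Fix a fractional solution, discard the sets with $x_S=0$, and let $\pi=x/k$. For functions $f,g$ and a kernel $\Gamma$ on $\mathbf S$, write

$$\langle f,g\rangle=\sum_Sx_Sf(S)g(S),\qquad (\Gamma f)(S)=\sum_Tx_T\Gamma(S,T)f(T).$$

Let $\mathbf 1_y$ be the indicator of the sets containing $y$. Let $J$ be the orthogonal projection that subtracts the $\pi$-mean of a function. Then $\|(I-J)\mathbf 1_y\|^2=x(y)^2/k$.

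If $k<30$, drawing $k$ independent sets from $\pi$ already beats $1-1/e$ by a constant, so assume $k\ge30$. Adding elements that lie in no set, we may also assume that $m$ is large. Put $q=\lfloor k/3\rfloor$. Let $K$ be a large absolute constant, and let $\eta$ be a rational number between $1/(200K\ln m)$ and $1/(100K\ln m)$.

### Sampling Algorithm

**Step 1.** Generate sets $T_1,\dots,T_{k-q}$, independent with law $\pi$, together with a random function $F$ on $\mathbf S$ satisfying $JF=F$. The function may be correlated with the sets.

**Step 2.** Truncate the values of $\eta F$ to $[-1/20,1/20]$ and apply $J$. The resulting function $\psi$ has mean zero and satisfies $|\psi|\le1/10$.

**Step 3.** Draw $q$ more sets independently from the distribution $\pi(S)(1+\psi(S))$. Output all the sets drawn.

The aim is to choose $F$ so that Step 3 favors the elements missed in Step 1.

# 2 Rounding a Fractional Solution

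Call $y$ *critical* if $1/2\le x(y)\le2$. Other elements will cause no difficulty. In Lemmas 1–3 the element $y$ is critical, and $|S|$ and $|S\cap T|$ count only critical elements. Put $p=x(y)/k$, let $a_y$ be the indicator that Step 1 misses $y$, and define

$$\operatorname{adv}(y)=e^{-x(y)}-\Pr[y\text{ is not covered}].$$

Call $F$ *tame* if $\mathbb E\exp(|F(S)|/K)\le2$ for every $S$. A Taylor expansion, carried out in the Appendix, gives the following.

**Lemma 1** *If $F$ is tame, then for some $\lambda_y\in[1/12,1/2]$,*

$$\operatorname{adv}(y)\ge\Omega(1/k)+\eta\lambda_y\,\mathbb E\big[a_y\langle\mathbf 1_y,F\rangle\big]-\eta^2\,\mathbb E\langle\mathbf 1_y,F\rangle^2-O(m^{-2}).$$

Call a kernel *admissible* if it is positive semidefinite, its operator norm is at most 1, and its diagonal entries are at most 1.

**Lemma 2** *For every admissible $\Gamma$ there is a choice of $F$ such that, for all critical $y$,*

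$$\operatorname{adv}(y)\ge\Omega(\eta)\big(\langle\mathbf 1_y,\Gamma\mathbf 1_y\rangle+1/k\big)-O(m^{-2}).$$

**Proof:** The kernel $\Gamma$ is a Gram matrix of vectors of length at most 1. Centering these vectors at most doubles the bound on their lengths, so $\Gamma'=J\Gamma J/4$ is admissible. Set

$$F(S)=-\sum_{h=1}^q\Gamma'(S,T_h).$$

The summands are independent, have mean zero, and are bounded by 1. Their variances add up to at most $(\Gamma')^2(S,S)\le1$. By Bernstein's inequality, $F$ is tame.

Let $G=\langle\mathbf 1_y,\Gamma'\mathbf 1_y\rangle$. Since $\Gamma'\mathbf 1_y$ has mean zero,

$$\mathbb E\big[a_y\langle\mathbf 1_y,F\rangle\big]=(1-p)^{k-q-1}\frac qk\,G=\Omega(G),\qquad \mathbb E\langle\mathbf 1_y,F\rangle^2=\frac qk\|\Gamma'\mathbf 1_y\|^2\le G.$$

Finally, $\langle\mathbf 1_y,\Gamma\mathbf 1_y\rangle\le8G+8/k$. As $\eta$ is small, Lemma 1 completes the proof. $\square$

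Let $r=\lceil m^{1/3}\rceil$. Call $S$ *big* if $|S|>r^2$, and *small* otherwise. Define

$$\Gamma_1(S,T)=\frac{[S,T\text{ both big}]}{2r},\qquad \Gamma_2(S,T)=\frac{[S,T\text{ both small}]\,|S\cap T|}{2r^2}.$$

Both kernels are nonnegative and positive semidefinite. Because $\sum_Sx_S|S|\le2m$, the big sets have total weight at most $2r$. Hence the weighted row sums of $\Gamma_1$ are at most 1. The same holds for $\Gamma_2$, since critical loads are at most 2. So both kernels are admissible.

Call a pair $S,T$ *light* if both sets are small and $|S\cap T|\le r$. Call a triple light if its three pairs are. Lemma 2 serves the elements that lie in many pairs that are not light. For the others we use triples, as follows.

Draw *marked* sets $A_1,\dots,A_q,C_1,\dots,C_q$ independently from $\pi$. Put $B_{ij}(S)=1/r$ if $(S,A_i,C_j)$ is a light triple with a common critical element, and $B_{ij}(S)=0$ otherwise. If the row of a set $S$ has more than $8r^2$ nonzero entries, replace that row by zero. Regard $B$ as a linear map from $\mathbb R^{q\times q}$ to functions on $\mathbf S$, and set

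$$\Lambda=(JB)(JB)^*,\qquad \Gamma_3=\Lambda(I+\Lambda)^{-1}.$$

The rows of $JB$ have squared length at most 32. Since $\Gamma_3\preceq\Lambda$ and $\Gamma_3\preceq I$, the random kernel $\Gamma_3/32$ is admissible.

Next draw independent uniform signs $\alpha_i,\beta_j$. In Step 1 let $T_i=A_i$ when $\alpha_i=-1$, and let $T_{q+j}=C_j$ when $\beta_j=-1$. All other sets of Step 1 are fresh samples from $\pi$. The sets $T_h$ are then independent with law $\pi$, as required. With $\chi_{ij}=\alpha_i\beta_j$, take

$$F=(I-\Gamma_3)JB\chi. \tag{5}$$

The factor $I-\Gamma_3$ damps the directions in which $JB\chi$ has large variance. Whatever is lost by this damping can be recovered by applying Lemma 2 to $\Gamma_3/32$. To make this precise, put

$$W_y=\frac1k+\langle\mathbf 1_y,(\Gamma_1+\Gamma_2)\mathbf 1_y\rangle+\mathbb E\langle\mathbf 1_y,\Gamma_3\mathbf 1_y\rangle.$$

The next lemma is proved in the Appendix.

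**Lemma 3** *With the choice (5), every critical $y$ satisfies*

$$\operatorname{adv}(y)\ge\Omega(\eta/r)-O(\eta W_y)-O(m^{-2}).$$

**Theorem 1** *There are a constant $\gamma>0$ and a randomized polynomial-time algorithm that, given a fractional solution $x$ on a base set of size $m\ge2$, outputs at most $k$ sets covering each element $y$ with probability at least*

$$\Big(1-\frac1e+\frac{\gamma}{m^{1/3}\ln m}\Big)\min(1,x(y)).$$

**Proof:** The first procedure applies Lemma 2 to a kernel chosen uniformly from $\Gamma_1$, $\Gamma_2$, and an independent sample of $\Gamma_3/32$. It has $\operatorname{adv}(y)\ge\Omega(\eta W_y)-O(m^{-2})$. The second procedure is that of Lemma 3.

Run the second procedure with a sufficiently small constant probability, and the first otherwise. The total contribution of $W_y$ is then nonnegative, so $\operatorname{adv}(y)=\Omega(\eta/r)$. Since $1-e^{-x(y)}\ge(1-1/e)\min(1,x(y))$, the claim follows for critical elements.

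Because $|\psi|\le1/10$, any element is covered with probability at least $1-e^{-0.9x(y)}$. If $y$ is not critical, this is at least $0.72\min(1,x(y))$, which suffices. All the matrices involved are rational and of polynomial size. $\square$

**Theorem 2** *For every large $m$ there is an instance with fractional optimum $m$ and integral optimum at most $\big(1-1/e+O((\ln m/m)^{1/3})\big)m$.*

**Proof:** Let $k=\lceil(m/\ln m)^{1/3}\rceil$. Take $k^2$ sets and put each element, independently, into a uniformly random $k$ of them. The solution $x_S=1/k$ has value $m$. Any fixed $k$ sets miss a given element with probability at least $(1-1/(k-1))^k=1/e-O(1/k)$. By Hoeffding's inequality and a union bound over at most $k^{2k}$ choices, with positive probability every covered fraction is within $O(\sqrt{k\ln k/m})$ of its mean. $\square$

# 3 Hardness of Approximation

Fix $0<\varepsilon\le1/2$ and define the constants

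$$R=\lceil1000/\varepsilon\rceil,\quad c=\lceil2^{R+5}/\varepsilon\rceil,\quad a=\lfloor\varepsilon c/2\rfloor,\quad t=8c,\quad D=ct+1,\quad \delta=\frac1{3D}.$$

After a standard linear-size transformation, the given formula has at most $N$ variables and $N$ clauses, at most three literals per clause, and at most three occurrences of each variable. Throughout, $N$ is large in terms of $\varepsilon$. Choose a prime $Q\in[N,2N]$, let $\mathbb F=\mathbb F_Q$, and put $k=Q^c$.

The *players* are the $k$ elements $u$ of $\mathbb F_{Q^c}$. Regard $w_u=(1,u,\dots,u^{t-1})$ as a vector in $\mathbb F^{D-1}$. By Vandermonde's determinant, any $t$ of these vectors are linearly independent. Player $u$ owns the hyperplane

$$h_u=\{(z,\,w_u\cdot z):z\in\mathbb F^{D-1}\}\subset\mathbb F^D.$$

For uniform $z$, the values $w_u\cdot z$ are uniform and $t$-wise independent. For a uniform point of $\mathbb F^D$, the events of lying on the hyperplanes $h_u$ have probability $1/Q$ and are $t$-wise independent.

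A *label* of $u$ will be a vector-valued polynomial map on $h_u$. Labels of $u$ and $v$ are *compatible* if they agree on $h_u\cap h_v$. For $u=v$ this means that they are equal. The encoding is given in the Appendix.

**Lemma 4** *In time $2^{O(N^{1-\delta})}$ one can list labels for all players, of degree at most $\Delta=O(N^{1/(2D)})$, such that*

*(i) if the formula is satisfiable, some map on $\mathbb F^D$ restricts to a label on every $h_u$, and*

*(ii) if $2Q^2$ different players have pairwise compatible labels, the formula is satisfiable.*

We have $\Delta^c\le Q$ and $8\Delta<Q$. By the Schwartz–Zippel lemma, incompatible labels of $u$ and $v$ agree on at most a $\Delta/Q$ fraction of $h_u\cap h_v$.

### Compatible Pairs Are Rare

A *chain* is a sequence of labels in which consecutive labels are compatible.

**Lemma 5** *Let $1\le\ell\le2^R$. Suppose that $\sigma$ and $\tau$ are joined by $2Q^\ell$ chains, each with at most $\ell$ interior labels. Suppose also that the sets of interior players of these chains are pairwise disjoint and avoid the players of $\sigma$ and $\tau$. Then $\sigma$ and $\tau$ are compatible.*

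**Proof:** Choose a uniform point in the intersection of the hyperplanes of $\sigma$ and $\tau$. It lies on all hyperplanes of a given chain with probability at least $Q^{-\ell}$, and in that case $\sigma$ and $\tau$ agree there. These events are pairwise independent, since $2\ell+2\le t$. By Chebyshev's inequality, one of them occurs with probability at least $1/2>\Delta/Q$. $\square$

**Lemma 6** *Suppose that the formula is unsatisfiable. Consider at most $k$ labels, of which $L_u$ belong to player $u$. Then at most $Q^{a+1}\sum_uL_u^2$ ordered pairs of them are compatible and belong to different players.*

**Proof:** Form the graph whose edges are these pairs, and put $A=Q^a$. Whenever more than a $1/A$ fraction of the current edges at a label $\tau$ lead to a single player $u$, delete those edges and record $(\tau,u)$. Each $\tau$ is recorded at most $A\ln k+1$ times.

Suppose first that all edges get deleted. Let $d(\tau,u)$ be the original number of edges from $\tau$ to labels of $u$, and let $v$ be the player of $\tau$. Then

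$$d(\tau,u)\le L_v+\frac{d(\tau,u)(d(\tau,u)-1)}{L_v}.$$

Sum this over the recorded pairs. The first terms contribute at most $(A\ln k+1)\sum L_u^2$. The intersections $h_u\cap h_v$, $v\ne u$, are distinct hyperplanes of $h_u$, so two different labels of $u$ agree on at most $\Delta$ of them. Hence the second terms contribute at most $\Delta\sum L_u^2$. Doubling to count ordered pairs gives the claimed bound.

Now suppose that some edges remain. We derive a contradiction. Let $X_0,X_1,\dots$ be the stationary simple random walk on the remaining edges. From any label, the next step lands on any given player with probability at most $1/A$.

The entropies $H_j=H(X_j\mid X_0)$ lie in $[0,\ln k]$. So there is a power of two $g\le2^{R-1}$ with $H_{2g}-H_g\le(\ln k)/R$. We show that $X_0$ and $X_{2g}$ are usually compatible.

For incompatible $\sigma,\tau$, take a maximal family of walks of length $2g$ between them that satisfies the disjointness conditions of Lemma 5. It has fewer than $2Q^{2g}$ members. Let $Z(\sigma,\tau)$ consist of their interior players and the players of $\sigma$ and $\tau$. Then $|Z(\sigma,\tau)|\le Q^{2g+1}$, and every walk of length $2g$ from $\sigma$ to $\tau$ has an interior player in $Z(\sigma,\tau)$. For compatible pairs let $Z(\sigma,\tau)$ be empty.

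For $1\le i\le g$, let $E_i$ be the event that the player of $X_i$ lies in $Z(X_0,X_{2g})$. If $X_i$ were replaced by an independent step from $X_{i-1}$, this event would have probability at most $Q^{2g+1}/A\le k^{-\varepsilon/4}$. The relative entropy of the true law of $(X_0,X_{i-1},X_i,X_{2g})$ with respect to the modified law is

$$I(X_i;X_{2g}\mid X_0,X_{i-1})=H_{2g-i+1}-H_{2g-i}.$$

The data processing inequality therefore gives

$$\Pr[E_i]\le\frac{H_{2g-i+1}-H_{2g-i}+\ln2}{(\varepsilon/4)\ln k}.$$

Sum over $i\le g$, and treat the second half of the walk by reversing time. The endpoints are incompatible with probability at most $8/(\varepsilon R)+o(1)\le0.01$.

Given $X_g$, the endpoints are independent with a common law $\mu$, which gives each player mass at most $1/A$. Fix $X_g$ so that they are incompatible with probability at most $0.01$. Let $V$ consist of the labels that are incompatible with $\mu$-mass at most $0.1$. Then $\mu(V)\ge0.9$.

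Any two members of $V$ are both compatible with labels of total mass at least $0.8$. These labels belong to at least $0.8A\ge2Q+2$ players. By Lemma 5 with $\ell=1$, the members of $V$ are pairwise compatible. They belong to at least $0.9A\ge2Q^2$ players, contradicting Lemma 4(ii). $\square$

### The Search Tree

We now define a random element, and for each label $\sigma$ an event $S_\sigma$. Put $d=c-4$ and $j_0=a+11$.

Choose independent uniform $z_1,\dots,z_d\in\mathbb F^{D-1}$. The *node* of player $u$ at depth $j$, $0\le j\le d$, is

$$\nu_j(u)=\{v:\ w_v\cdot z_i=w_u\cdot z_i\text{ for all }i\le j\}.$$

Let $\sigma$ be a label of $u$. For $j\le j_0$, its *state* at depth $j$ is $(j,\nu_j(u))$. For $j>j_0$, the state also includes the values $\sigma(z_i,w_u\cdot z_i)$ for all $i\le j$. A state determines the states at all smaller depths.

Give every state an independent *pointer*, which is a uniformly random player in its node. The label $\sigma$ *passes* depth $j<d$ if the pointer of its state lies in $\nu_{j+1}(u)$. It passes depth $d$ if the pointer is $u$. The element consists of the $z_i$ and the pointers, and $S_\sigma$ is the event that $\sigma$ passes every depth.

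If the formula is satisfiable, take the $k$ labels of Lemma 4(i). Players in the same node then have the same state, and following the pointers from the root leads to a player whose label passes every depth. So these $k$ events cover every element.

For unsatisfiable formulas we compare the tree, one level at a time, with independent coin tosses. Consider $r$ distinct labels whose players lie in a node of size $n\ge Q^4$. A fresh $z$ splits the node into $Q$ parts, of sizes $n_i$, containing $r_i$ of the labels. Call the split *balanced* if $n/(2Q)\le n_i\le2n/Q$ for all $i$. The following estimate is proved in the Appendix.

**Lemma 7** *Let $P$ be the number of ordered pairs of distinct labels, among these $r$, that have the same player. Put $\kappa=(1+2Qr/n)^{-2}$. There is a function $\xi(z)\le r^2$ such that every balanced split satisfies*

$$\sum_i\frac{n_i}{n}\Big(1-\frac1{n_i}\Big)^{r_i}\ge\Big(1-\frac1n\Big)^re^{\xi(z)},$$

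*and, averaging over all $z$,*

$$\mathbb E\,\xi\ge\frac{\kappa QP}{8n^2}-\frac{21Q^2r(r-1)}{n^3}.$$

**Note:** The error term has $n^3$ in its denominator because the terms of order $n^{-2}$ cancel. This cancellation is what gives the exponent $-1$ in (4). The first $j_0$ levels ignore the values of the labels in order to penalize solutions that take many labels from one player.

**Lemma 8** *If the formula is unsatisfiable, then for any family of at most $k$ labels, the probability that none of their events occurs is at least $1/e-Q^{a+18}/k$.*

**Proof:** Let $\mathcal R_j$ be the event that all nodes at depths less than $j$ split in a balanced way. On $\mathcal R_j$, a node at depth $j$ has size

$$2^{-j}k/Q^j\le n\le2^jk/Q^j. \tag{6}$$

In particular, $n\ge Q^4$ for $j<d$, and $n\le Q^5$ for $j=d$. By the $t$-th moment inequality, a given part violates balance with probability $O((Q/n)^{t/2})=O(k^{-12})$. Hence, given any $z_1,\dots,z_j$ satisfying $\mathcal R_j$, the event $\mathcal R_{j+1}$ fails with probability at most $k^{-10}$.

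A *cluster* at depth $j$ consists of the chosen labels that have a given state. A cluster $w$ has $r_w$ labels and a node of size $n_w$. It is *active* if its labels pass all depths less than $j$. Given the $z_i$, this has probability $n_w/k$. Taking the product and sum over the active clusters at depth $j$, put

$$\Phi_j=\prod_w(1-1/n_w)^{r_w},\qquad \mathcal E_j=[\mathcal R_j]\sum_w\frac{Q^5r_w(r_w-1)}{n_w^3}.$$

Let $\mathcal F_j$ be the information in $z_1,\dots,z_j$ and in the pointers at depths less than $j$.

*One level.* Let $j_0\le j<d$. Different clusters have independent pointers. So, given $\mathcal F_j$ and $z_{j+1}$, the mean of $\Phi_{j+1}$ is the product, over the active clusters, of the sums in Lemma 7. On $\mathcal R_{j+1}$ this product is at least $\Phi_j(1+\sum_w\xi_w)$. Since $\sum_w\xi_w\le k^2$ always, on $\mathcal R_j$ we get

$$\mathbb E\big[[\mathcal R_{j+1}]\Phi_{j+1}\mid\mathcal F_j\big]\ge\Phi_j\Big(1+\sum_w\mathbb E\,\xi_w\Big)-k^{-7}. \tag{7}$$

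At depth $d$, all labels of a cluster fail with probability at least

$$1-\frac{r_w}{n_w}\ge\Big(1-\frac1{n_w}\Big)^{r_w}-\frac{r_w(r_w-1)}{2n_w^2}.$$

So on $\mathcal R_d$ the element is uncovered with conditional probability at least $\Phi_d-\mathcal E_d$.

The pointers above depth $j_0$ lead to a single node $b$ at that depth. Suppose it has $n$ players, $r=Mn$ chosen labels, and $P_b$ ordered pairs of distinct chosen labels with the same player. Iterate (7), keeping the positive term of Lemma 7 only at depth $j_0$. On $\mathcal R_{j_0}$ this gives

$$\Pr[\text{uncovered}\mid\mathcal F_{j_0}]\ge\Big(1-\frac1n\Big)^r\Big(1+\frac{\kappa QP_b}{8n^2}\Big)-\sum_{j=j_0}^d\mathbb E[\mathcal E_j\mid\mathcal F_{j_0}]-k^{-6}. \tag{8}$$

We use (8) when $M<4$, and the trivial lower bound 0 when $M\ge4$.

*The main term.* Call a player, and its labels, *ordinary* if it has at most $k/Q^{j_0-1}$ chosen labels. Let $P^*$ count the ordered pairs of distinct ordinary labels with the same player, and let $P_b^*$ count those in $b$. We claim that the first term of (8) when $M<4$, and the number 0 when $M\ge4$, are at least

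$$\frac{2-M}{e}+\frac{P_b^*}{Q^2n^2}-\frac1n. \tag{9}$$

If $M<4$, all players of $b$ are ordinary by (6). Moreover,

$$(1-1/n)^r\ge e^{-M}-1/n\ge(2-M)/e-1/n.$$

The claim follows because $(1-1/n)^r\ge e^{-8}$ and $\kappa\ge1/(81Q^2)$. If $M\ge4$, then (6) gives $P_b^*\le2^cQnr$. The middle term of (9) is then at most $M/(2e)$, so (9) is negative.

The node $b$ is reached with probability $n/k$, so the mean of $M$ is at most 1. For any $z_1,\dots,z_{j_0}$ satisfying $\mathcal R_{j_0}$, the mean of (9) is therefore at least

$$\frac1e+\frac{Q^{j_0-3}P^*}{k^2}-\frac{Q^{j_0}}k. \tag{10}$$

*The errors.* We incur the errors in (8) only when $M<4$, so only ordinary labels contribute. Let $N_j$ be the expected number of ordered pairs of distinct ordinary labels that have the same state at depth $j$. A cluster is active with probability $n_w/k$, so by (6) the mean contribution of $\mathcal E_j$ is at most $Q^{2j+6}N_j/k^3$.

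Clearly $N_{j_0}\le k^2Q^{-j_0}+P^*$. For $j>j_0$, two distinct labels have the same state with probability at most

- $(\Delta/Q^2)^j$, if they are incompatible and have different players;
- $(\Delta/Q)^j$, if they have the same player;
- $Q^{-j}$, if they are compatible.

By Lemma 6, applied to the ordinary labels, there are at most $Q^{a+1}(k+P^*)$ pairs of the third kind. Using $\Delta^j\le Q$, we obtain

$$N_j\le k^2Q^{1-2j}+\big(QP^*+Q^{a+1}(k+P^*)\big)Q^{-j}.$$

Since $Q^j\le k$ and $Q^{2j_0+6}\le k$, the total mean error is at most

$$\frac{Q^{j_0+6}}k+\frac{Q^{a+8}(k+P^*)}{k^2}. \tag{11}$$

Subtract (11) from (10). The terms in $P^*$ cancel, because $j_0-3=a+8$. Failure of $\mathcal R_{j_0}$ and the last term of (8) together cost less than $1/k$. What remains is at least $1/e-Q^{a+18}/k$. $\square$

**Theorem 3** *For every $\varepsilon>0$ there are $\delta>0$ and a randomized reduction, running in time $2^{O(N^{1-\delta})}$, from 3-SAT with $N$ clauses to maximum coverage with $m=k^3$ and $k\ge N$, such that*

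*(i) for a satisfiable formula, some $k$ sets cover the base set, and*

*(ii) for an unsatisfiable formula, with probability $1-o(1)$, no $k$ sets cover more than $(1-1/e+k^{-1+\varepsilon})m$ elements.*

**Proof:** Draw $m=k^3$ independent elements. For each label $\sigma$, form the set of those elements for which $S_\sigma$ occurs. Pointers are needed only for the states of listed labels, so the running time is as stated. We have already proved (i).

The number of labels is $2^{O(N^{1-\delta})}$, so there are at most $e^{kQ}$ families of at most $k$ labels. By Hoeffding's inequality, the fraction covered by a fixed family exceeds its mean by $\sqrt Q/k$ with probability at most $e^{-2kQ}$. By Lemma 8 and a union bound, with probability $1-o(1)$ every family covers at most the fraction $1-1/e+Q^{a+19}/k$. Finally, $a+19\le\varepsilon c$. $\square$

**Corollary 1** *Assume Hypothesis H and let $\varepsilon>0$. No randomized polynomial-time algorithm for maximum coverage has expected ratio at least $1-1/e+m^{-1/3+\varepsilon}$ for all large $m$, or at least $1-1/e+k^{-1+\varepsilon}$ for all large $k$.*

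**Proof:** Apply Theorem 3 with $\varepsilon/2$. For a large satisfiable formula, the expected coverage of such an algorithm exceeds the bound in (ii) by at least one element. A single run therefore exceeds that bound with probability at least $1/m$, and $O(m)$ runs decide satisfiability with bounded error. $\square$

# 4 Further Questions

Theorems 1 and 2 differ by a factor of order $\ln^{4/3}m$ in the second-order term. We have not determined the correct power of the logarithm.

Theorem 3 is not an NP-hardness result. Its reduction takes subexponential time, and its instances may have superpolynomially many sets in terms of $m$. We do not know whether the exponent $1/3$ is still optimal when the number of sets is polynomial in $m$, or when quasi-polynomial time is allowed.

# Appendix

**Proof**[Lemma 1]: Put $\zeta=\eta\langle\mathbf 1_y,F\rangle$ and $\tilde\zeta=\langle\mathbf 1_y,\psi\rangle$. Tameness gives

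$$\Pr\big[|\eta F(S)|>1/20+s\big]\le2m^{-5}e^{-s}\quad\text{for }s\ge0.$$

So truncation changes each value of $\eta F$ by a random variable with second moment at most $4m^{-5}$. Since $\sum_Sx_S|(J\mathbf 1_y)(S)|\le4$, Minkowski's inequality gives $\mathbb E(\tilde\zeta-\zeta)^2=O(m^{-5})$.

Let $\lambda=q/(k(1-p))\in[1/4,1/2]$. As $|\tilde\zeta|\le1/5$, Step 3 misses $y$ with conditional probability

$$(1-p-\tilde\zeta/k)^q\le(1-p)^qe^{-\lambda\tilde\zeta}\le(1-p)^q\big(1-\lambda\tilde\zeta+\tilde\zeta^2/4\big).$$

Multiply by $a_y$ and take expectations. With $\lambda_y=\lambda(1-p)^q\in[1/12,1/2]$, we obtain

$$\Pr[y\text{ is not covered}]\le(1-p)^k-\lambda_y\mathbb E[a_y\zeta]+\mathbb E\zeta^2+O(m^{-2}).$$

It remains to note that $(1-p)^k\le\exp(-x(y)-x(y)^2/(2k))=e^{-x(y)}-\Omega(1/k)$. $\square$

**Proof**[Lemma 3]: Condition on the marked sets. The variables $\chi_{ij}$ are orthonormal, so $F$ has covariance kernel $\Lambda(I+\Lambda)^{-2}\preceq\Gamma_3$. Each $F(S)$ is thus a quadratic polynomial in the signs with second moment at most 32. For such polynomials, hypercontractivity states that $\|f\|_s\le(s-1)\|f\|_2$ for $s\ge2$ ([16, Theorem 9.21]). Hence $F$ is tame. With $G=\langle\mathbf 1_y,\Gamma_3\mathbf 1_y\rangle$ we also have

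$$\mathbb E\langle\mathbf 1_y,F\rangle^2\le\mathbb EG\le W_y.$$

By Lemma 1, it suffices to prove

$$\mathbb E\big[a_y\langle\mathbf 1_y,F\rangle\big]\ge\Omega(1/r)-O(W_y). \tag{12}$$

Let $Z$ be the probability that $a_y=1$, given the marked sets. If we condition also on $a_y=1$, the signs remain independent. The mean $\mu_i$ of $\alpha_i$ is then 1 if $y\in A_i$, and $-p/(2-p)$ otherwise. The same holds for the mean $\mu'_j$ of $\beta_j$, with $C_j$ in place of $A_i$.

Put $g=\sum_{i,j}\mu_i\mu'_jB_{ij}$. Given the marked sets, the left side of (12) equals

$$Z\langle\mathbf 1_y,(I-\Gamma_3)Jg\rangle\ge Z\langle\mathbf 1_y,g\rangle-\big(2/\sqrt k+\sqrt G\big)\|g\|. \tag{13}$$

If $B_{ij}\ne0$, then $|A_i\cap C_j|\le r$. The sets containing a critical element of this intersection have total weight at most $2r$, so $\|B_{ij}\|^2\le2/r$. The sums $\sum|\mu_i|$ and $\sum|\mu'_j|$ are independent, and each is at most 1 plus a binomial variable of mean at most $2/3$. Therefore $\mathbb E\|g\|^2=O(1/r)$. By Cauchy–Schwarz, the last term of (13) has mean $O(\sqrt{W_y/r})$.

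Now expand

$$Z\langle\mathbf 1_y,g\rangle=\sum_{S\ni y}\sum_{i,j}x_SZ\mu_i\mu'_jB_{ij}(S).$$

A term is negative only if exactly one of $A_i,C_j$ contains $y$, and then $|\mu_i\mu'_j|\le p$. For fixed $S$ and $A_i$, lightness gives $\mathbb E\sum_jB_{ij}(S)\le(1/r)\,q\,(2r/k)\le1$. The symmetric bound holds for fixed $S$ and $C_j$. So the negative terms have total mean at least $-2x(y)qp^2=-O(1/k)$.

For the positive terms, fix $i,j$ and a light triple $(S,A_i,C_j)$ of sets containing $y$. With probability $(1-p)^{2q-2}=\Omega(1)$, no other marked set contains $y$. In that case $Z\ge(1-p)^k/4=\Omega(1)$. Under this conditioning, each critical element lies in at most 2 of the $A$'s on average, and independently in at most 2 of the $C$'s on average. The row of $S$ then has at most $4r^2$ nonzero entries on average, so it is retained with probability at least $1/2$.

Let $\theta$ be the probability that three independent samples from $\pi$, each conditioned to contain $y$, form a light triple. The terms just considered contribute $\Omega(x(y)(qp)^2\theta/r)=\Omega(\theta/r)$. Altogether,

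$$\mathbb E\big[a_y\langle\mathbf 1_y,F\rangle\big]\ge\Omega(\theta/r)-O(W_y)-O\big(\sqrt{W_y/r}\big). \tag{14}$$

If $\theta\ge1/2$, then (12) follows from the inequality of arithmetic and geometric means.

If $\theta<1/2$, a pair of conditioned samples fails to be light with probability more than $1/6$. Then either a sample is big with probability at least $1/24$, or two samples are small and share more than $r$ critical elements with probability at least $1/12$. In the first case $\langle\mathbf 1_y,\Gamma_1\mathbf 1_y\rangle=\Omega(1/r)$, and in the second $\langle\mathbf 1_y,\Gamma_2\mathbf 1_y\rangle=\Omega(1/r)$. Thus $1/r=O(W_y)$, and (14) again implies (12). $\square$

**Proof**[Lemma 4]: Choose $\Sigma\subset\mathbb F$ of size $\lceil(4\sqrt N)^{1/D}\rceil$, and let $G=|\Sigma|^D$. Then $4\sqrt N\le G=O(\sqrt N)$. Put $\Delta=4D|\Sigma|$.

Split the variables into groups of size at most $\lceil N/G\rceil$, indexed by $\beta\in\Sigma^D$. A clause shares a group with at most $9\lceil N/G\rceil<G$ other clauses. We can therefore assign the clauses greedily to rows $\alpha\in\Sigma^D$ so that no two clauses in a row touch the same group.

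Introduce unknowns $M(\alpha,\beta,i)$ for $i=1,2,3$. If the $i$-th literal of a clause in row $\alpha$ has its variable in group $\beta$, then $M(\alpha,\beta,i)$ represents that occurrence. Different occurrences get different unknowns.

A clause becomes an equation of degree at most 3 in the unknowns of its row: the product, over its literals, of the unknown minus the satisfying value is zero. Equality of the occurrences of a variable is expressed by linear equations within a column. Padding with zero polynomials, we get $3G$ equations $f_{\alpha,s}=0$ for each row and $3G$ equations $f'_{\beta,s}=0$ for each column. They have a common solution in $\mathbb F$ exactly when the formula is satisfiable. (Given a solution, set a variable to true when its value is 1.)

Let $L_\alpha$ be the Lagrange basis on $\Sigma^D$, and let $Z$ be the monic polynomial whose roots are the elements of $\Sigma$. Consider tuples of polynomials $X_{\beta,i}$, $Y_{\alpha,i}$, $V_{s,l}$, $V'_{s,l}$ of total degree at most $\Delta$, where $1\le l\le D$, and the identities

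$$\begin{aligned}
\sum_\alpha L_\alpha(x)f_{\alpha,s}(X(x))&=\sum_lZ(x_l)V_{s,l}(x),\\
\sum_\beta L_\beta(x)f'_{\beta,s}(Y(x))&=\sum_lZ(x_l)V'_{s,l}(x),\\
\sum_\beta L_\beta(x')X_{\beta,i}(x)&=\sum_\alpha L_\alpha(x)Y_{\alpha,i}(x').
\end{aligned} \tag{15}$$

A label of $u$ is such a tuple on $h_u$ that satisfies (15) for all $x,x'\in h_u$. It has $O(G)$ components, each with at most $(\Delta+1)^{D-1}$ coefficients. So it takes $O(N^{1-1/(2D)}\log N)$ bits, and all labels can be listed in the stated time.

For (i), take a solution $M$ and put

$$X_{\beta,i}=\sum_\alpha M(\alpha,\beta,i)L_\alpha,\qquad Y_{\alpha,i}=\sum_\beta M(\alpha,\beta,i)L_\beta.$$

The third identity holds. The left sides of the first two have degree at most $\Delta$ and vanish on $\Sigma^D$. Division by $Z(x_1),\dots,Z(x_D)$ leaves no remainder and supplies $V$ and $V'$.

For (ii), we first glue the labels, one component at a time. Suppose that a polynomial $P$ of degree at most $\Delta$ matches the labels of $v_1,\dots,v_s$, and let $\sigma$ be the label of a further player $u$. On $h_u$, the polynomial $\sigma-P$ vanishes wherever one of the forms $(w_u-w_{v_i})\cdot z$ does. These forms are pairwise non-proportional and $\Delta<Q$. Hence $\sigma-P$ is their product times a polynomial $g(z)$, which is zero if $s>\Delta$. Adding $g(z)\prod_i(x_D-w_{v_i}\cdot z)$ to $P$ makes it match $\sigma$ as well, and the degree stays at most $\Delta$.

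By induction, one tuple on $\mathbb F^D$ restricts to all $2Q^2$ labels. For independent uniform $x,x'$, the events $\{x,x'\in h_u\}$ have probability $Q^{-2}$ and are pairwise independent. By Chebyshev's inequality, the tuple satisfies (15) on at least half of all pairs $(x,x')$. The identities have degree at most $4\Delta<Q/2$, so they hold everywhere.

The third identity now gives $X_{\beta,i}(\alpha)=Y_{\alpha,i}(\beta)$. By the first two, these common values solve all row and column equations. $\square$

**Proof**[Lemma 7]: If $r\le1$, equality holds with $\xi=0$. Let $r\ge2$ and $M=r/n$. Summing over the nonempty parts, define

$$\Psi=\sum_i\frac{r_i(r_i-1)}{nn_i},\qquad \xi=\frac\kappa2\Big(\Psi-\frac{r(r-1)}{n^2}\Big)-\frac{10Q^2r^2}{n^3}.$$

Clearly $\xi\le r^2$.

Fix a balanced split and choose $i$ with probability $n_i/n$. Put $X=r_i/n_i$, $Y=-r_i\ln(1-1/n_i)$, and $s=\mathbb E[r_i/n_i^2]$. The sum in the lemma is $\mathbb Ee^{-Y}$. We have

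$$\mathbb EX=M,\qquad \operatorname{Var}X=s+\Psi-M^2,\qquad s\le2QM/n,\qquad 0\le Y\le4QM.$$

Moreover, $0\le Y-X\le r_i/(2n_i^2)+r_i/n_i^3\le r_i/n_i^2$. Since $\operatorname{Cov}(X,Y-X)\ge-Ms$, it follows that

$$\mathbb EY\le M+\frac s2+\frac{4Q^2M}{n^2},\qquad \operatorname{Var}Y\ge\operatorname{Var}X-\frac{4QM^2}n.$$

Put $B=4QM$ and $V=\operatorname{Var}Y\le B^2/4$. The inequality $e^{-y}\ge1-y+y^2/(2+B)$ holds for $y\le B$. Applying it to $Y-\mathbb EY$ gives

$$\ln\mathbb Ee^{-Y}\ge-\mathbb EY+\ln\Big(1+\frac V{2+B}\Big)\ge-\mathbb EY+\frac V{2+B+V}\ge-\mathbb EY+\frac{\kappa V}2.$$

Also $r\ln(1-1/n)\le-M-M/(2n)$. Combining these estimates,

$$\ln\frac{\mathbb Ee^{-Y}}{(1-1/n)^r}\ge\frac\kappa2\Big(\Psi-M^2+\frac Mn\Big)-\frac{(1-\kappa)s}2-\frac{4Q^2M}{n^2}-\frac{2QM^2}n.$$

As $1-\kappa\le4QM$ and $M\ge1/n$, the three subtracted terms add up to at most $10Q^2M^2/n$. The right side is therefore at least $\xi$.

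It remains to average $\Psi$ over all $z$. Consider an ordered pair of labels with different players. They fall into the same part with probability $1/Q$. By three-wise independence, that part then has mean size $2+(n-2)/Q$. By Jensen's inequality, the pair contributes to $\mathbb E\Psi$ at least

$$\frac1{n(n+2Q)}\ge\frac1{n^2}-\frac{2Q}{n^3}.$$

Two labels of the same player always fall into the same part, whose mean size is $1+(n-1)/Q$. Such a pair contributes at least $Q/(n(n+Q))\ge1/n^2+Q/(4n^2)$. Hence

$$\mathbb E\Psi-\frac{r(r-1)}{n^2}\ge\frac{QP}{4n^2}-\frac{2Qr(r-1)}{n^3}.$$

Together with $r^2\le2r(r-1)$, this gives the stated bound on $\mathbb E\,\xi$. $\square$
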